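# Universal Distribution Simulation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether one private source can simulate all others. Alice and Bob observe arbitrarily many i.i.d. inputs and outputs of an ε-locally differentially private (LDP) mechanism. Without communicating, they must be able to reproduce the input–output distribution of every δ-LDP mechanism with k inputs, for any input distribution and any output alphabet. We show that, for fixed ε > 0 and k → ∞, the largest feasible δ is $k^{-1/(e^\varepsilon+e^{-\varepsilon})+o(1)}$. Randomized response on fair bits attains this exponent. No ε-LDP source improves it, even one that depends on k or has infinite alphabets. More generally, we determine the exponent of every fixed dependent source that is either LDP or finite with maximal correlation below one. It is given by a single-letter hypercontractivity formula.**

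## I. Introduction

Local differential privacy (LDP) limits how strongly a released report may depend on the record behind it [1], [2]. Its oldest mechanism is randomized response, which flips a bit with probability $1/(1+e^\varepsilon)$. For binary inputs this mechanism is universal: every other ε-LDP mechanism is a post-processing of it [3].

Distribution simulation offers a more generous way to convert one mechanism into another. Alice holds $X^n$ and Bob holds $Y^n$, drawn i.i.d. from $P_{XY}$. Both may process their data, $n$ is unlimited, and their outputs should approximate a target $P_{UV}$. Maximal correlation [4] and hypercontractivity [5] give necessary conditions. For finite alphabets, an approximate version of the problem is decidable [6], [7], and Wang [8] recently showed that polynomially many samples suffice for each fixed source.

Asoodeh [9] introduced the private version, in which $Y_i$ is an ε-LDP report of $X_i$. He showed that the hypercontractivity coefficient of any simulable target is at most $\Upsilon_\varepsilon^2$, where $\Upsilon_\varepsilon:=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. It follows that randomized response on fair bits simulates every doubly symmetric binary target that any ε-LDP source simulates. Does it, or some other private source, simulate *all* private targets, at least those with a much smaller privacy parameter δ?

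In this work, we show that the answer is no, and we find the rate at which universality fails. Let $\delta_k$ be the largest δ for which a source simulates all δ-LDP targets with $k$ inputs. Theorem 1 states that, for fixed $\varepsilon>0$, the best ε-LDP source has

$$\delta_k=k^{-\theta_\varepsilon+o(1)},\qquad \theta_\varepsilon:=\frac1{e^\varepsilon+e^{-\varepsilon}},$$

and that randomized response attains this exponent. Theorem 2 gives the exponent of each fixed dependent LDP source. It also covers finite sources with maximal correlation strictly between zero and one.

The transition is abrupt. If δ is below the threshold by a power of $k$, every target can be generated exactly from $O(k\log k)$ samples. If δ is above it by a power of $k$, there is a target for which no protocol does asymptotically better than producing independent outputs.

The closest earlier results concern agreement on a random key. Bogdanov and Mossel [10] showed that randomized response allows agreement on a uniform $k$-ary key with optimal probability $k^{-e^{-\varepsilon}+o(1)}$; see also [11]. We borrow their pairing of rare events with hypercontractivity. Our exponent is smaller than theirs, and our converse needs an additional argument, since tensorizing bounds alone cannot prove it (see Section III). Zhang [12] studies a different notion of universality, in which a single LDP release must serve many decision problems.

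**Notation.** Alphabets are standard Borel spaces, logarithms are natural, and $[k]=\{1,\dots,k\}$. The joint law of an input $X\sim P$ and the output of a mechanism $\mathsf K$ is $P\otimes\mathsf K$. The law of two uniform signs with correlation ρ is $\mathsf{DSBS}(\rho)$. We write $|\cdot|_s$ for the $\ell_s$ norm of a vector and $\|\cdot\|_s$ for the $L^s$ norm of a scalar function. For vector-valued $F$, we set $\|F\|_{2,s}=(\mathbb E|F|_s^2)^{1/2}$ and $\|F\|_2=\|F\|_{2,2}$.

## II. Preliminaries and Problem Formulation

### A. Hypercontractivity

For a source $P_{XY}$, let $Tf(y)=\mathbb E[f(X)\mid Y=y]$. We use the same letter for tensor powers of $T$, and apply it componentwise to vector-valued functions. The maximal correlation $\rho_m$ is the $L^2$ operator norm of $T$ on mean-zero functions. For $1\le p\le q$, the source is *$(p,q)$-hypercontractive* if $\|Tf\|_q\le\|f\|_p$ for all bounded $f$. This inequality passes to tensor powers by Minkowski's inequality.

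On a product space, let $\mathbb E_B$ average over the coordinates in $B$. The Efron–Stein decomposition is the orthogonal expansion

$$h=\sum_J h^{=J},\qquad h^{=J}=\prod_{i\in J}(I-\mathbb E_i)\prod_{i\notin J}\mathbb E_i\,h.$$

The function $h^{=J}$ depends only on the coordinates in $J$. Moreover, $T(f^{=J})=(Tf)^{=J}$ and $\|Tf^{=J}\|_2\le\rho_m^{|J|}\|f^{=J}\|_2$.

### B. Local Differential Privacy

**Definition 1.** *A mechanism $\mathsf K$ is ε-LDP if $\mathsf K(A|x)\le e^\varepsilon\mathsf K(A|x')$ for all inputs $x,x'$ and measurable $A$. We then call $P\otimes\mathsf K$ an ε-LDP source, for any $P$.*

Randomized response on a fair bit is the ε-LDP source $\mathsf{DSBS}(\Upsilon_\varepsilon)$. The next lemma uses the fixed-point argument of Gautier, Hein, and Tudisco [13].

**Lemma 1.** *An ε-LDP source satisfies $P_{XY}\le e^\varepsilon P_X\times P_Y$ and $\rho_m\le\Upsilon_\varepsilon$, and is $(1+\Upsilon_\varepsilon^2,2)$-hypercontractive.*

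*Proof.* Averaging Definition 1 over $x'$ gives the first claim.

Suppose the alphabets are finite, and delete null symbols. Then $T$ and $T^*$ are positive stochastic matrices whose cross ratios $a_{ij}a_{i'j'}/(a_{ij'}a_{i'j})$ are at most $e^{2\varepsilon}$. By Birkhoff's theorem [14], such a matrix contracts $\operatorname{osc}\log f:=\max\log f-\min\log f$ by the factor $\tanh(2\varepsilon/4)=\Upsilon_\varepsilon$, for every $f>0$.

Let $p>1+\Upsilon_\varepsilon^2$, and let $f\ge0$ maximize $\|Tf\|_2/\|f\|_p$. Stationarity gives $f^{p-1}\propto T^*Tf$. Hence $f>0$ and

$$(p-1)\operatorname{osc}\log f\le\Upsilon_\varepsilon^2\operatorname{osc}\log f.$$

Thus $f$ is constant and the maximum is one. Now let $p\downarrow1+\Upsilon_\varepsilon^2$.

For general alphabets and simple functions $f,g$, the pair $(f(X),g(Y))$ is a finite ε-LDP source. Therefore $\mathbb E[fg]\le\|f\|_{1+\Upsilon_\varepsilon^2}\|g\|_2$, and hypercontractivity follows by duality. Expanding it to second order around a constant function gives $\rho_m\le\Upsilon_\varepsilon$. ∎

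### C. Problem Formulation

A *protocol* takes $n$ i.i.d. samples of the source and produces $U_n$ from $X^n$ and $V_n$ from $Y^n$. The parties may use independent private randomness. The source *simulates* $P_{UV}$ if protocols can make the total variation distance $\mathsf{TV}(P_{U_nV_n},P_{UV})$ arbitrarily small.

**Definition 2.** *Let $\mathcal T(k,\delta)$ consist of all laws $P_U\otimes\mathsf M$, where $P_U$ is a distribution on $[k]$ and $\mathsf M$ is δ-LDP with any output alphabet. The simulation radius of a source is*

$$\delta_k(P_{XY}):=\sup\{\delta\ge0:\ P_{XY}\text{ simulates every member of }\mathcal T(k,\delta)\}.$$

The protocol may depend on the target, but the source may not.

**Question:** How large can $\delta_k$ be for an ε-LDP source, and which source achieves it?

## III. Main Results

**Theorem 1.** *Fix $\varepsilon>0$. As $k\to\infty$,*

$$\sup_{P_{XY}\ \varepsilon\text{-LDP}}\delta_k(P_{XY})=k^{-\theta_\varepsilon+o(1)}\quad\text{and}\quad\delta_k(\mathsf{DSBS}(\Upsilon_\varepsilon))=k^{-\theta_\varepsilon+o(1)}.$$

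*The supremum is taken separately for each $k$, over sources with arbitrary alphabets.*

For an individual source, the exponent is the following quantity.

**Definition 3.** *For a source $P_{XY}$, let*

$$\theta(X;Y):=\max\Big\{\frac1p-\frac1q:\ 1\le p\le q\le2,\ P_{XY}\text{ is }(p,q)\text{-hypercontractive}\Big\}.$$

The maximum exists by compactness. If $(1,q)$ is admissible with $q>1$, then $\|Tf\|_q\le\|f\|_1=\|Tf\|_1$ for all bounded $f\ge0$. Every such $Tf$ is then constant, so $X$ and $Y$ are independent. A dependent source therefore has $\theta(X;Y)<1/2$, and its maximizer has $p>1$ whenever $\theta(X;Y)>0$.

**Theorem 2.** *Fix a source with $X$ and $Y$ dependent. Suppose that it is ε-LDP for some finite ε, or that it has finite alphabets and $\rho_m<1$. Then $0<\theta(X;Y)<1/2$ and*

$$\delta_k(P_{XY})=k^{-\theta(X;Y)+o(1)}.$$

**Example 1.** For $0<\rho<1$, the source $\mathsf{DSBS}(\rho)$ is $(p,q)$-hypercontractive exactly when $p-1\ge\rho^2(q-1)$ [15]. The function $\frac1{1+\rho^2x}-\frac1{1+x}$ increases on $[0,1]$, so the maximum in Definition 3 occurs at $q=2$. For randomized response, this gives

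$$\theta(X;Y)=\frac1{1+\Upsilon_\varepsilon^2}-\frac12=\theta_\varepsilon.\tag{1}$$

Both theorems follow from two propositions, proved in Sections IV and V.

**Proposition 1.** *Fix a dependent source and $\theta'\in(\theta(X;Y),1/2)$. For all large $k$, every member of $\mathcal T(k,k^{-\theta'})$ can be generated exactly from $O(k\log k)$ samples.*

For the converse, take a matrix $G\in\{\pm1\}^{k\times m}$ with zero row sums and define

$$P^{G,\delta}(u,v):=\frac{1+\Upsilon_\delta G_{uv}}{km}.$$

This law belongs to $\mathcal T(k,\delta)$. Independent uniform outputs approximate it with error exactly $\Upsilon_\delta/2$.

**Proposition 2.** *Fix $\Lambda\ge2$, $0\le\rho<1$, $1<p\le q\le2$, and $0<\gamma<1$, and put $\eta=1/p-1/q$. There is a constant $C$, depending only on these parameters, with the following property.*

*Suppose a source is $(p,q)$-hypercontractive, with $P_{XY}\le\Lambda P_X\times P_Y$ and $\rho_m\le\rho$. For each $k\ge2$, there are $m\le k^C$ and $G\in\{\pm1\}^{k\times m}$ with zero row sums such that, for every $\delta\ge0$, every $n$, and every protocol,*

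$$\mathsf{TV}(P_{U_nV_n},P^{G,\delta})\ge\tfrac12\Upsilon_\delta-Ck^{3\gamma-\eta}.$$

*Proof of Theorems 1 and 2.* The lower bounds follow from Proposition 1 and (1).

For $3\gamma<\eta$, Proposition 2 gives $\delta_k=O(k^{3\gamma-\eta})$, uniformly over the sources it covers. By Lemma 1, the choices $\Lambda=\max\{2,e^\varepsilon\}$, $\rho=\Upsilon_\varepsilon$, and $(p,q)=(1+\Upsilon_\varepsilon^2,2)$ cover all ε-LDP sources. Here $\eta=\theta_\varepsilon$, and letting $\gamma\downarrow0$ proves Theorem 1.

The sources in Theorem 2 all have bounded density and $\rho_m<1$. They are also $(p,2)$-hypercontractive for some $p<2$. This follows from Lemma 1 in the private case and from [16] in the finite case; see also the dual form of [8, Lemma 3.2]. Hence $\theta(X;Y)>0$. Apply Proposition 2 with a maximizer in Definition 3, and let $\gamma\downarrow0$. ∎

Since $\theta_\varepsilon>0$, Theorem 1 rules out universality with any fixed loss of privacy.

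**Corollary 1.** *For all finite $\varepsilon,\delta>0$, there is $k$ such that no ε-LDP source simulates all of $\mathcal T(k,\delta)$.*

Let $s$ denote the hypercontractivity coefficient. The condition $s(U;V)\le s(X;Y)$ is described in [9] as necessary and sufficient for simulation, although only necessity is used there. Corollary 1 shows that sufficiency fails by an arbitrarily large margin. Randomized response has $s=\Upsilon_\varepsilon^2$, yet for every $\delta>0$ it misses a target with $s\le\Upsilon_\delta^2$.

Two remarks clarify the scope of these results. First, the samples must be identically distributed. If independent pairs $(X_i,Y_i)$ run through a dense family of finite ε-LDP sources, the parties can approximate any finite ε-LDP target by selecting a coordinate. The resulting $(X^n,Y^n)$ still obeys the maximal correlation and hypercontractivity bounds of Lemma 1. Those bounds alone therefore cannot yield Corollary 1.

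Second, our hard targets have polynomially many outputs, with a degree that depends on γ. We do not determine the exponent when both target alphabets are restricted to size $k$.

## IV. An Exact Simulation Scheme

Alice searches many blocks for a rare event. Bob does not try to identify the block she finds. He uses the sign of a signed vote over all blocks, a device akin to the hypercube mechanism of [17].

**Lemma 2.** *Suppose that $\Pr(X^n\in A)\ge1/k$ and that $b_1:=\Pr(Y^n\in B\mid X^n\in A)$ exceeds $b:=\Pr(Y^n\in B)$. If*

$$e^\delta-1\le\frac{b_1-b}{240\sqrt{1+kb}},\tag{2}$$

*then every member of $\mathcal T(k,\delta)$ can be generated exactly from $2kn$ samples.*

*Proof.* Fix a target $P_U\otimes\mathsf M$, and use $N=2k$ blocks of length $n$.

*Alice's output.* She marks each block that lies in $A$ independently with probability $1/(N\Pr(X^n\in A))$. Each block is thus marked with probability $1/N$. Write $J=j$ if block $j$ is the only marked block. Then

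$$\Pr(J=j)=\kappa/N,\qquad\kappa:=(1-1/N)^{N-1}\ge1/e.$$

Choose disjoint sets $C_u\subseteq[N]$ of sizes $\lceil kP_U(u)\rceil$. If $J\in C_u$, Alice *commits* to the output $u$ with probability $kP_U(u)/|C_u|$. In all other cases she outputs a fresh sample from $P_U$. She commits to $u$ with probability $\kappa P_U(u)/2$, so her output $U$ has law $P_U$.

*Bob's statistics.* Let $\zeta_i$ indicate that his $i$th block lies in $B$. Given $J=j$, these indicators are independent. The variable $\zeta_j$ has mean $b_1$, and the others have a common mean $b_0\le b$. For $h\in[-1,1]^N$, define

$$\phi_h(\zeta)=\mathbb E_{\sigma,\zeta'}\operatorname{sgn}\sum_{i=1}^N\sigma_i(\zeta_i-\zeta_i'),\qquad\operatorname{sgn}0=0.$$

Here the $\sigma_i$ are signs with means $h_i$, the $\zeta_i'$ are indicators with mean $b_0$, and all are independent.

Given $J=j$, the sum $Z$ of the terms with $i\ne j$ is independent of the $j$th term. It is distributed as the difference of two independent $\mathrm{Binomial}(N-1,b_0)$ variables. By symmetry, $\mathbb E\operatorname{sgn}(Z+t)=t\,\mathbb E\operatorname{sgn}(Z+1)$ for $t\in\{-1,0,1\}$. Consequently,

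$$\mathbb E[\phi_h\mid J=j]=\omega h_j,\qquad\omega:=(b_1-b_0)\Pr(Z\in\{0,1\}).$$

By Chebyshev's inequality, the binomial law puts mass at least $3/4$ on at most $4\sqrt{2kb}+1$ integers. Cauchy–Schwarz then gives $\Pr(Z=0)\ge1/(11\sqrt{1+kb})$. Thus (2) implies $e^\delta-1\le\kappa\omega/8$.

Let $w:[k]\to[-1,1]$ satisfy $\mathbb Ew(U)=0$. Take $h=w(u)$ on $C_u$ and $h=0$ elsewhere. Then

$$\mathbb E[\phi_h\mathbf 1\{U=u\}]=P_U(u)\Big(\frac{\kappa\omega}2w(u)+\mathbb E[\phi_h\mathbf 1\{\text{no commitment}\}]\Big).$$

Summing over $u$ identifies the last expectation as $\mathbb E\phi_h$. Hence $\chi_w:=\phi_h-\mathbb E\phi_h$ satisfies

$$|\chi_w|\le2,\qquad\mathbb E[\chi_w\mid U=u]=\frac{\kappa\omega}2w(u).\tag{3}$$

*Bob's output.* Write $\mathsf M(dv|u)=(1+r(u,v))P_V(dv)$. The function $r$ has mean zero in each variable, and privacy gives $|r|\le e^\delta-1$. So (3) applies to $w_v:=8r(\cdot,v)/(\kappa\omega)$. Bob draws $V$ with density

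$$1+\frac14\Big(\chi_{w_v}(\zeta)-\int\chi_{w_{v'}}(\zeta)\,P_V(dv')\Big)$$

relative to $P_V$. This function is nonnegative and integrates to one. By (3), its conditional mean given $U=u$ is $1+r(u,v)$, as required. ∎

To find $A$ and $B$, we use the entropic form of hypercontractivity [18]. Related large-deviation estimates appear in [19].

*Proof of Proposition 1.* Let $\mathcal C$ be the convex cone generated by the triples

$$(\alpha,\beta,\tau)=\big(D(Q_X\|P_X),\,D(Q_Y\|P_Y),\,D(Q\|P_{XY})\big),$$

where $D$ is relative entropy and $Q$ has bounded density with respect to $P_{XY}$. For $0\le t\le1/2$, put

$$L_t=\tau-(1+\theta'-t)\alpha-t\beta.$$

We claim that each $L_t$ is negative somewhere on $\mathcal C$. For $t<\theta'$, take $Q=Q_X\otimes P_{Y|X}$ with $Q_X\ne P_X$, so that $\tau=\alpha>0$.

For $t\ge\theta'$, put $a=1+\theta'-t\le1$ and suppose that $L_t\ge0$ on $\mathcal C$. Let $f,g$ be positive, bounded, and bounded away from zero, and take $Q\propto fg\,P_{XY}$. The variational formula for relative entropy gives

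$$\log\mathbb E[fg]=\mathbb E_Q\log(fg)-\tau\le(\mathbb E_Q\log f-a\alpha)+(\mathbb E_Q\log g-t\beta)\le\log\big(\|f\|_{1/a}\|g\|_{1/t}\big).$$

The source is then $(1/a,1/(1-t))$-hypercontractive. This gives $\theta(X;Y)\ge\theta'$, a contradiction, and the claim follows.

Some point of $\mathcal C$ has both $L_0<0$ and $L_{1/2}<0$. Otherwise, we could separate the image of $\mathcal C$ under $(L_0,L_{1/2})$ from the open negative quadrant. That would make a convex combination $L_t$ nonnegative on $\mathcal C$. At such a point, $L_{\theta'}<0$ as well, so

$$\alpha>0,\qquad\tau-\alpha<\beta,\qquad\tau-\alpha+\tfrac12(\alpha-\beta)_+<\theta'\alpha.\tag{4}$$

Every point of $\mathcal C$ is realized by events $A_n,B_n$ on $O(n)$ samples, in the sense that

$$\Pr(A_n)=e^{-n\alpha+o(n)},\quad\Pr(B_n)=e^{-n\beta+o(n)},\quad\Pr(A_n\times B_n)\ge e^{-n\tau-o(n)}.$$

For a single $Q$, let $A_n$ require that $\log(dQ_X^n/dP_X^n)$ lie within $n^{2/3}$ of $n\alpha$, and define $B_n$ likewise. Under $Q^n$, these events and the analogous joint event have probability tending to one, by Chebyshev's inequality. A change of measure gives the three estimates. For a conic combination with weights $c_i$, take products of such events on blocks of lengths $\lfloor c_in\rfloor$.

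Use the point in (4), and choose the largest $n$ with $\Pr(A_n)\ge1/k$. Then $n\alpha=(1+o(1))\log k$, and

$$b_1\ge k^{-(\tau-\alpha)/\alpha-o(1)},\qquad b=k^{-\beta/\alpha+o(1)}=o(b_1).$$

By (4), the right side of (2) exceeds $2k^{-\theta'}$ for large $k$. Lemma 2 completes the proof. ∎

## V. A Converse for Arbitrary Alphabets

Throughout this section, the source satisfies the hypotheses of Proposition 2. The matrix $G$ will be random, as in the existence proof for two-source extractors [20]. A union bound handles $O(\log k)$ samples. We then reduce an arbitrary protocol to Efron–Stein components involving only that many samples.

**Lemma 3.** *Let $k\ge2$, let $m\ge12k^2$ be even, and put $\lambda=\sqrt{8\log m}$. There is $G\in\{\pm1\}^{k\times m}$ with zero row sums such that, for all $j\ge0$ with $\Lambda^j\le k$ and all square-integrable $F:\mathcal X^j\to\mathbb R^k$ and $H:\mathcal Y^j\to\mathbb R^m$,*

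$$|\mathbb E[F^\top GH]|\le5\lambda\big(\|TF\|_2+k^{-1/2}\|F\|_2\big)\|H\|_{2,1}+2k^5\|F\|_2\max_v\|H_v\|_1.$$

*Proof.* We may assume $\|F\|_2=1$. On $j$ coordinates, $T$ has squared Hilbert–Schmidt norm at most $\Lambda^j\le k$. So at most $k^3$ of its singular values exceed $1/k$.

Consider the $\mathbb R^k$-valued functions whose components lie in the span of the corresponding singular vectors. This space has dimension at most $k^4$, so its unit ball contains a $(1/k)$-net of size at most $(3k)^{k^4}$. Let $\mathcal N_j$ be the image of this net under $T$. Every $TF$ lies within $2/k$ of some $\psi\in\mathcal N_j$. Also, each $\psi\in\mathcal N_j$ satisfies $\|\psi\|_2\le1$ and, by the density bound, $|\psi|_2\le\sqrt k$ almost everywhere.

Draw $m/2$ independent uniform sign columns $G_v$ and append their negatives. Define

$$e_{\psi,v}=\big(|\langle\psi,G_v\rangle|-\lambda|\psi|_2\big)_+,$$

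and call $v$ *exceptional* for ψ if $\|e_{\psi,v}\|_2>1/m$. Integrating Hoeffding's inequality gives

$$\mathbb E_G\|e_{\psi,v}\|_2^2\le\int_0^\infty4t\,e^{-(\lambda+t)^2/2}\,dt\le4m^{-4}.$$

A column is therefore exceptional with probability at most $4/m^2$. The probability that at least $k^4$ of the independent columns are exceptional is at most $(2/m)^{k^4}$. There are at most $k$ values of $j$, and $k(6k/m)^{k^4}<1$. We can thus fix $G$ so that every ψ in every net has at most $2k^4$ exceptional columns.

Now $\mathbb E[F^\top GH]=\mathbb E\langle TF,GH\rangle$. Since $|GH|_2\le\sqrt k\,|H|_1$, replacing $TF$ by a nearest ψ costs at most $2k^{-1/2}\|H\|_{2,1}$. Since $|\langle\psi,G_v\rangle|\le k$, the exceptional columns contribute at most $2k^5\max_v\|H_v\|_1$. The remaining columns contribute at most

$$\lambda\,\mathbb E\big[|\psi|_2|H|_1\big]+\frac1m\sum_v\|H_v\|_2\le\Big(\lambda\|TF\|_2+\frac{2\lambda}k+m^{-1/2}\Big)\|H\|_{2,1}.$$

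Adding these bounds proves the lemma. ∎

The next lemma lets us sum over components without any dependence on $n$. It is a standard consequence of uniform convexity. See [21] for the sharp one-step constant.

**Lemma 4.** *Let $1<s\le2$. On a product probability space, let $\|\cdot\|$ denote either $\|\cdot\|_s$ or $\|\cdot\|_{2,s}$. Then*

$$\sum_J\Big(\frac{s-1}2\Big)^{|J|}\|h^{=J}\|^2\le\|h\|^2.$$

*Proof.* In every $L^s$ space, we have [22]

$$\|a\|^2+(s-1)\|b\|^2\le\tfrac12\big(\|a+b\|^2+\|a-b\|^2\big).$$

Integrating the $\ell_s$ version gives the same inequality for $\|\cdot\|_{2,s}$. Take $a=(h+\mathbb E_ih)/2$ and $b=(h-\mathbb E_ih)/2$. Since $\|a\|\ge\|\mathbb E_ia\|=\|\mathbb E_ih\|$, we obtain

$$\|\mathbb E_ih\|^2+\tfrac{s-1}2\|h-\mathbb E_ih\|^2\le\|h\|^2.$$

Apply this to each coordinate in turn. ∎

Call a vector-valued function a *strategy* if its components are nonnegative and sum to at most one. Put

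$$c(\mu):=\max\Big\{\frac{2\Lambda^2}{p-1},\frac{2\mu}\gamma\Big\}.$$

**Lemma 5.** *Let $G$ be as in Lemma 3. Let $B\subseteq[n]$, $\mu\ge2$, and $d\ge0$, with $c(\mu)^d\le k^\gamma$. Let $f:\mathcal X^n\to\mathbb R^k$ and $g:\mathcal Y^n\to\mathbb R^m$ be strategies, with $\mathbb Ef_u\le8/k$ for all $u$.*

*Suppose that, for each fixed $y_{B^c}$, at most $k^\mu$ components of $g(\cdot,y_{B^c})$ are not identically zero, and each has mean at most $k^{-24}$. Then*

$$|\mathbb E[f^\top Gg]|\le22\lambda k^{2\gamma-\eta}+\sqrt k\,R(B,d),$$

*where $R(B,d)^2:=\sum_{S:\,|S\cap B|>d}\rho^{2|S|}\|f^{=S}\|_2^2$.*

*Proof.* Condition on $Y_{B^c}=y$, and define the strategies

$$F(x_B)=\mathbb E[f(x_B,X_{B^c})\mid Y_{B^c}=y],\qquad H(y_B)=g(y_B,y).$$

The conditional expectation of $f^\top Gg$ is

$$\sum_{J\subseteq B}\mathbb E\big[(F^{=J})^\top GH^{=J}\big].\tag{5}$$

The terms with $|J|>d$ sum to $\mathbb E\langle\sum_{|J|>d}TF^{=J},GH\rangle$. Since $|GH|_2\le\sqrt k$, their average over $y$ has absolute value at most

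$$\sqrt k\,\Big\|\sum_{S:\,|S\cap B|>d}Tf^{=S}\Big\|_2\le\sqrt k\,R(B,d).$$

Lemma 3 applies to each remaining term, because $\Lambda^d\le k$. Set $W(y)^2=\sum_u\|F_u\|_p^2$. With all sums taken over $|J|\le d$, we have four estimates.

- By orthogonality, $\sum\|F^{=J}\|_2^2\le1$.
- The density bound gives $\|TF_u^{=J}\|_2\le\Lambda^d\|F_u^{=J}\|_p$. Lemma 4 with $s=p$ yields $\sum\|TF^{=J}\|_2^2\le k^\gamma W(y)^2$.
- Define $s$ by $1-1/s=\gamma/\mu$. On at most $k^\mu$ coordinates, $|\cdot|_1\le k^\gamma|\cdot|_s$. Lemma 4 yields $\sum\|H^{=J}\|_{2,1}^2\le k^{2\gamma}(2\mu/\gamma)^d\le k^{3\gamma}$.
- Lemma 4 with $s=4/3$ yields $\sum\max_v\|H_v^{=J}\|_1^2\le6^d\sum_v\|H_v\|_{4/3}^2\le k\sum_v(\mathbb EH_v)^{3/2}\le k^{-11}$.

By Cauchy–Schwarz, these terms of (5) contribute at most

$$5\lambda k^{2\gamma}\big(W(y)+k^{-1/2}\big)+2k^{-1/2}.\tag{6}$$

Since $p\le q$, Minkowski's inequality followed by hypercontractivity on $B^c$ gives $\mathbb E_y\|F_u\|_p^q\le\|f_u\|_p^q$. Since $q\le2$ and $0\le f_u\le1$, it follows that

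$$\mathbb EW\le\Big(\sum_u\mathbb E_y\|F_u\|_p^q\Big)^{1/q}\le\Big(\sum_u(\mathbb Ef_u)^{q/p}\Big)^{1/q}\le(8/k)^\eta\le3k^{-\eta}.$$

Averaging (6) and using $\eta\le1/2$ proves the lemma. ∎

It remains to split Bob's strategy into boundedly many pieces of this kind.

*Proof of Proposition 2.* Put $z_\ell=2^\ell(1-\rho^2)$. Choose an integer $\ell_1\ge1$ with $z_{\ell_1}\ge c(49)^{2/\gamma}$, and set

$$m=8k^{25\cdot2^{\ell_1}},\qquad\mu_*=25\cdot2^{\ell_1}+3,$$

so that $m\le k^{\mu_*}$. Choose an integer $\ell_2\ge\ell_1$ with $z_{\ell_2}\ge c(\mu_*)^{2/\gamma}$. Both depths depend only on the fixed parameters. For $\ell\ge\ell_1$, let $d_\ell=2\log k/\log z_\ell$. Then

$$c(49)^{d_\ell}\le k^\gamma,\qquad c(\mu_*)^{d_{\ell_2}}\le k^\gamma.\tag{7}$$

Take $G$ from Lemma 3. We first prove that, for every $n$, all strategies with $\mathbb Ef_u\le8/k$ and $\mathbb Eg_v\le8/m$ satisfy

$$|\mathbb E[f^\top Gg]|\le Ck^{3\gamma-\eta}.\tag{8}$$

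*Step 1: random blocks.* Assign each coordinate of $[n]$ independently to a uniform leaf of a binary tree of depth $\ell_2$. Each node determines the block $B$ of coordinates assigned below it. If the node has depth $\ell\ge\ell_1$, Markov's inequality gives

$$\Pr(|S\cap B|>d_\ell)\le z_\ell^{-d_\ell}\,\mathbb E z_\ell^{|S\cap B|}\le k^{-2}(2-\rho^2)^{|S|}.$$

Since $\rho^2(2-\rho^2)\le1$ and $\|f\|_2\le1$, we conclude that

$$\mathbb E\,R(B,d_\ell)\le1/k.\tag{9}$$

*Step 2: discarding a small part of $g$.* Fix the assignment. Give the pairs $(y^n,v)$ the subprobability measure $\nu(dy^n,v)=g_v(y^n)P_Y^n(dy^n)$. For each node $B$, we have $\mathbb E_Bg_v>0$ ν-almost everywhere.

Let $B',B''$ be the children of $B$. Given $Y_{B^c}$, the variables $\mathbb E_{B'}g_v$ and $\mathbb E_{B''}g_v$ are independent, and each has mean $\mathbb E_Bg_v$. Using $g_v\le1$, we get

$$\int\frac{(\mathbb E_{B'}g_v)(\mathbb E_{B''}g_v)}{\mathbb E_Bg_v}\,d\nu\le\sum_v\mathbb Eg_v\le1.$$

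For a pair $(y^n,v)$, write $h(B)=-\log_k(\mathbb E_Bg_v)(y^n)$. By Markov's inequality, outside a set of ν-measure at most $2^{\ell_2}/k$, all these values are finite and every internal node satisfies

$$h(B)\le h(B')+h(B'')+1.\tag{10}$$

Discarding that set changes $\mathbb E[f^\top Gg]$ by at most $2^{\ell_2}/k$.

*Step 3: splitting the rest.* For each remaining pair, start at the root, where $h\ge25\cdot2^{\ell_1}$. Repeatedly move to the child with larger $h$, breaking ties by a fixed rule. By (10), the value $h+1$ at most halves at each step. Hence $h\ge24$ at depth $\ell_1$.

Continue until the depth is $\ell_2$ or both children have $h<24$, and assign the pair to the node $B$ reached. Then $h(B)\ge24$. If the depth is less than $\ell_2$, then (10) also gives $h(B)<49$.

Let $g^{[B]}$ be the restriction of $g$ to the pairs assigned to $B$, and fix $y_{B^c}$. A component $v$ of $g^{[B]}$ can be nonzero only if $\mathbb E_Bg_v\le k^{-24}$. At depths less than $\ell_2$, it also requires $\mathbb E_Bg_v>k^{-49}$, which holds for at most $k^{49}$ values of $v$.

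By (7), Lemma 5 therefore applies to $g^{[B]}$ with $d=d_\ell$, where $\ell$ is the depth of $B$. We use $\mu=49$ when $\ell<\ell_2$ and $\mu=\mu_*$ when $\ell=\ell_2$. Sum over the nodes and average over the assignment using (9). This gives

$$|\mathbb E[f^\top Gg]|\le\frac{2^{\ell_2}}k+2^{\ell_2+1}\big(22\lambda k^{2\gamma-\eta}+k^{-1/2}\big).$$

Since $\lambda=O(\sqrt{\log k})$, this proves (8).

*Step 4: arbitrary marginals.* Let $P=P^{G,\delta}$, and let $Q$ be the output law of any protocol. Call $u$ *heavy* if $Q_U(u)>4P_U(u)$, and define heavy $v$ likewise. Let $\mathcal H$ be the set of pairs with a heavy coordinate. Comparing the larger of the two heavy masses with their sum shows that $Q(\mathcal H)\ge2P(\mathcal H)$.

Delete the heavy outputs from the parties' conditional output probabilities. The resulting strategies satisfy the hypotheses of (8), because $P_U(u)=1/k$ and $P_V(v)\le2/m$.

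Define $\Phi(u,v)=G_{uv}$ outside $\mathcal H$ and $\Phi=-1$ on $\mathcal H$. Since $\mathbb E_PG_{UV}=\Upsilon_\delta$, we have

$$\mathbb E_P\Phi\ge\Upsilon_\delta-2P(\mathcal H),\qquad\mathbb E_Q\Phi\le Ck^{3\gamma-\eta}-Q(\mathcal H).$$

As $|\Phi|\le1$, subtracting gives $2\,\mathsf{TV}(P,Q)\ge\Upsilon_\delta-Ck^{3\gamma-\eta}$. Enlarging $C$ so that $C\ge\mu_*$ completes the proof. ∎
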